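# Maximum-Margin Sequence Alignment: Almost-Linear Time for Bounded Scores and Short Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that linear alignment models, global or local, can be trained and applied without the quadratic dynamic program. We assume additive gap scores, feature and weight vectors of bounded norm, and margins scaled by the number of differing operations. The target alignments must pair a constant fraction of the sequence elements, both overall and in every stretch of at least $G$ elements. For any fixed $\epsilon,\zeta>0$, a randomized algorithm then satisfies all training constraints with an objective value within a factor $1+\epsilon$ of optimal. Up to logarithmic factors, its time is linear in the number of examples, polynomial in the number of features, and proportional to $N^{1+\zeta}+NG$ for sequences of total length $N$. With the same dependence on $N$, a target alignment that meets its margin constraints is recovered exactly, and one that needs slack $\xi$ is recovered up to $(1+\epsilon)\xi$ operations. The results are asymptotic, and the constants are very large.

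## 1 Introduction

The parameters of an alignment model can be learned from examples. Joachims, Galor and Elber [8] posed this task as a maximum-margin problem and proved that polynomially many of its exponentially many constraints suffice. Each constraint is found by dynamic programming, which takes time quadratic in the sequence length $N$. So does each prediction. For exact alignment of arbitrary inputs, the exponent 2 cannot be lowered unless the Strong Exponential Time Hypothesis fails [1].

In this paper we ask whether maximum-margin learning has to pay this price. We show that it does not, provided that operation scores are bounded, the margin grows with the number of wrong operations, and the target alignments have no long stretches dominated by gaps. Under these conditions we solve the training problem to relative accuracy $\epsilon$ in time almost linear in $N$ (Theorems 3 and 4). We also compute an *exactly* optimal alignment in almost-linear time whenever long deviations from it lose a constant amount of score per element (Theorem 5). No probabilistic model of the sequences and no triangle inequality is assumed.

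A single approximate alignment with error $\epsilon N$ would not give these results, since it cannot resolve a constraint that involves only a few operations. Our main tool is an algorithm that takes a reference alignment and competes with every other alignment, up to an error proportional to that alignment's distance from the reference (Theorem 2).

## 2 Sequence Alignment

Let $s_1,s_2$ be sequences of total length $N$, and consider the lattice points $(i,j)$ with $0\le i\le|s_1|$ and $0\le j\le|s_2|$. A path can enter $(i,j)$ in three ways:

- from $(i-1,j-1)$, by the *pair* $(i,j)$, which is a match or a substitution;
- from $(i-1,j)$, by the *deletion* of $i$;
- from $(i,j-1)$, by the *insertion* of $j$.

An alignment is the set of operations on a path. A global alignment runs from corner to corner, while a local alignment may use any path. Our results hold for either choice. The *span* of a path is the number of sequence elements it consumes.

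Each operation $o$ has a score $\sigma(o)$, and $D(a)=\sum_{o\in a}\sigma(o)$. The score of a pair may depend arbitrarily on $(i,j)$, that of a deletion on $i$, and that of an insertion on $j$. This includes the attribute model of [8], in which

$$\sigma(o)=w^T\phi(o),\qquad D(a)=w^T\Psi(a),\qquad \Psi(a)=\sum_{o\in a}\phi(o).$$

We scale the features so that $\phi(o)\in\mathbb R^d$ has norm at most 1.

We compare alignments in two ways. The first is the number $\Delta(a,b)$ of operations that occur in exactly one of $a$ and $b$.

The second ignores short disagreements. The common pairs of $a$ and $b$ cut both alignments into corresponding *pieces*: one before the first common pair, one between any two consecutive ones, and one after the last. The *size* of a piece is the larger of its spans in $a$ and in $b$. These spans can differ only for the first and last piece of local alignments. If there is no common pair, there is a single piece of size $N$. Let $\Lambda_G(a,b)\le N$ be the total size of the pieces of size at least $G$.

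An alignment is *$(\rho,G)$-regular* if it has at least $\rho N$ pairs and each of its subpaths of span $x\ge G$ has at least $\rho x$ pairs.

**Proposition 1** *If $a$ or $b$ is $(\rho,G)$-regular, then $\Lambda_{2G}(a,b)\le 4\Delta(a,b)/\rho$.*

**Proof** If there is no common pair, then $\Delta\ge\rho N$. Otherwise $\Delta$ is additive over the pieces, since they involve disjoint sets of elements. Consider a piece of size $x\ge2G$. If the regular alignment has span at least $x/2$ there, it has at least $\rho x/2$ pairs in the piece, and none is common. If not, the other alignment consumes more than $x/2$ elements that the regular one does not use. This takes more than $x/4$ operations. ∎

Throughout, $\epsilon,\zeta,\rho,\gamma$ and $B$ are positive constants, with $\epsilon,\zeta\le 1/4$. The parameter $G\ge1$ may grow with $N$. Real arithmetic, including exponentials and square roots, has unit cost. So has the evaluation of a score, except that a feature vector costs $O(d)$. The theorems hold with probability $1-\eta$ for any prescribed $\eta$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and $1/\eta$.

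## 3 Inverse Sequence Alignment

Inverse alignment asks for a $w$ that reproduces given examples. Work since [8] has reduced the number of calls to the alignment routine [7, 10] and has applied the ellipsoid method [9]. With the usual dynamic program, each call remains quadratic.

Approximate alignment has advanced separately. Mao and Rubinstein [11] gave approximation schemes for edit distance and longest common subsequence with running time $N^2/2^{\log^{\Omega(1)}N}$. The closest result to ours is [12], which estimates unit-cost edit distance within a factor $1+\epsilon$ in time $N^{1+o(1)}$. For metric weights, a factor $3+\epsilon$ is obtained in time $\tilde O(N^{1.6})$ in [3]. Learned scores need not be metric, and training makes them position dependent, so these statements do not apply here.

Exact near-linear alignment is known for random sequences passed through an indel channel [4], and approximate alignments are improved to exact ones for small edit distance in [5]. Our margin condition is a deterministic stability assumption in the spirit of Bilu and Linial [2].

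We consider both scenarios of [8]. In each, $N$ bounds the total length of any two sequences to be aligned.

### 3.1 Alignment Prediction

We are given $n$ sequence pairs with target alignments $a_i$. Write $\delta\Psi_i(a)=\Psi(a_i)-\Psi(a)$. The loss $\Delta$ is suggested in [8], although only the 0/1-loss is analyzed there. Scaling the margin by this loss, as in [15], gives

$$\min_{w,\xi}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\xi_i^2\quad\text{s.t.}\quad \forall i\,\forall a:\ w^T\delta\Psi_i(a)\ge\Delta(a_i,a)-\xi_i. \tag{1}$$

The hard-margin problem fixes $\xi=0$.

### 3.2 Homology Prediction

Here $a_i$ aligns the $i$-th native sequence with its homolog, and $a$ ranges over all alignments of that native with its decoys. The problem is

$$\min_{w,\xi}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\xi_i^2\quad\text{s.t.}\quad \forall i\,\forall a:\ w^T\delta\Psi_i(a)\ge N-\xi_i. \tag{2}$$

Dividing $w$ and $\xi$ by $N$ gives the homology program of [8]. In our scaling, a bounded $\|w\|$ means a constant margin per sequence element.

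For either problem, let $\mathrm{OPT}_B$ be the optimum under the additional constraint $\|w\|\le B$. If $C=C_0/(nN^2)$, so that the slack is measured per element and averaged over examples, this constraint is inactive for $B=\sqrt{8C_0}$. The reason is that $w=0$, $\xi_i=2N$ is feasible.

## 4 Aligning Without the Full Dynamic Program

In this section all scores lie in $[-1,1]$. For lattice points $p\le q$, let $D(p,q)$ be the best score of a path from $p$ to $q$. Put

$$u(i,j)=\tfrac13\max\{0,\ \sigma(\text{pair }i,j)-\sigma(\text{del }i)-\sigma(\text{ins }j)\}\in[0,1].$$

A *chain* is a set of cells $(i,j)$ that increases strictly in both coordinates. Then $D(p,q)$ is the sum of all gap scores in the range plus three times the largest $u$-weight of a chain in the rectangle. A chain has at most one cell in each row and column. Hence, for $p\le q$ and $p'\le q'$,

$$|D(p,q)-D(p',q')|\le4(\|p-p'\|_1+\|q-q'\|_1). \tag{3}$$

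### 4.1 Estimating the Score

We first estimate the largest weight $V$ of a chain in an arbitrary $N\times N$ array $u$ with values in $[0,1]$.

The hierarchy of strips, the near-straightness of an optimal path at most scales, the subsampling, and the idea of bounding sampling failures along a path come from [11]. As far as we recall, refining tables over rounds with an online learner is also the plan of [12], and we claim no priority for it. The learner is a form of optimistic exponential weights [13, 14]. The proofs below use no result of these papers.

**Parameters.** We may assume that $N$ is large. Fix the constants

$$A=\lceil1/\epsilon\rceil,\qquad \theta=\epsilon\zeta/16,\qquad \delta=2^{-\lceil2/\theta\rceil}\le e^{-1/\theta}.$$

Let $K$ be the largest power of two not exceeding $(\log N)^{1/10}$, so that $\delta K$ is an integer. Let $W=K^{20}$, and let $L$ be the largest integer with $WK^L\le N$. Thus $L=\Theta(\log N/\log\log N)$. Set

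$$T=\lceil\zeta L/2\rceil,\qquad m=\lceil(\log\log N)^2\rceil,\qquad \lambda=\theta K^2/8.$$

Pad the array with zeros until $WK^L$ divides $N$. This at most doubles $N$.

**Strips and tables.** Divide the rows recursively into $K$ equal intervals, to depth $L$. We call these intervals *strips*. The leaves have length at most $KW$. Each internal strip draws, once and independently, a sample of $m$ of its children, uniformly with replacement.

Let $I$ be a strip of length $\ell$. Write $V_I(x,y)$ for the largest weight of a chain with rows in $I$ and columns in $(x,y]$. This function is 1-Lipschitz in each argument. An *entry* of $I$ is a pair $e=(x,y)$ of multiples of $\ell/W$ with $0\le x\le y\le\min(N,x+A\ell)$.

For each round $t=0,\dots,T$ we will define values $R_I^t(e)\in[0,1]$, nondecreasing in $t$, with $R^0_I=0$. We extend them to all integer pairs $p$ by

$$U_I^t(p)=\max\Big\{0,\ \max_e\big(R_I^t(e)-\|p-e\|_1/\ell\big)\Big\}. \tag{4}$$

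The function $U_I^t$ is $(1/\ell)$-Lipschitz and serves as an estimate of $V_I/\ell$.

**Splits.** Let $I$ have children $I_1,\dots,I_K$. A *split* of the entry $(x,y)$ is a sequence $x=z_0\le\dots\le z_K=y$ of multiples of $\ell/W$. It is *straight* if $|z_k-x-k(y-x)/K|\le\ell/K^3$ for all $k$. An entry has at most $(AW+1)^K$ splits, and at least one is straight. Define

$$\alpha_t(z)=\frac1K\sum_kU^t_{I_k}(z_{k-1},z_k),\qquad g_{t,k}(z)=\big(U^t_{I_k}-U^{t-1}_{I_k}\big)(z_{k-1},z_k),$$

$$\mathrm{trim}(g)=\min_{|S|=\delta K}\frac1K\sum_{k\notin S}g_k,\qquad \beta_t(z)=\mathrm{trim}(g_t(z)).$$

On the straight splits of an entry, define the distribution

$$\pi_t(z)\ \propto\ \exp\Big(\lambda\sum_{s=1}^{t}\alpha_{s-1}(z)+\lambda(1-\theta)\sum_{s=1}^{t-1}\beta_s(z)\Big). \tag{5}$$

It uses the children's tables only up to round $t-1$. Let $\bar g_t=\mathbb E_{\pi_t}g_t$, and let $\hat F_t(v)$ be the fraction of the sampled children $k$ with $\bar g_{t,k}>v$. Our estimate of the gain in round $t$ is

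$$\mathrm{est}_t=\int_0^1\big(\hat F_t(v)-\delta/2\big)_+\,dv. \tag{6}$$

Figure 1 defines the tables. The final answer is $\hat V=N\max_eR^T_{\rm root}(e)$.

> Input: strip $I$ of length $\ell$, round $t$.
>
> - set $R^0_I=0$, and stop if $t=0$
> - if $I$ is a leaf, set $R_I^s(e)=V_I(e)/\ell$ for all $e$ and $1\le s\le t$ by dynamic programming, and stop
> - recursively compute the tables of all $K$ children up to round $t-1$
> - recursively compute the tables of the sampled children up to round $t$
> - for each entry $e$ and $s=1,\dots,t$, with $z$ ranging over all splits of $e$, set
>
> $$R^s_I(e)=\min\Big\{1,\ \max\big\{R_I^{s-1}(e),\ \max_z\alpha_{s-1}(z),\ \mathbb E_{\pi_s}\alpha_{s-1}+\mathrm{est}_s\big\}\Big\}$$
>
> Output: $R^0_I,\dots,R^t_I$.

Figure 1: Computing the tables of a strip.

**Proposition 2** (RUNNING TIME) *$\hat V$ is computed in time $O(N^{1+\zeta})$.*

**Proof** Along any branch of the recursion, at most $T$ calls lower the round. There are $K$ choices for each such call and $m$ for every other call. So the number of calls is at most $(L+1)(2m)^LK^T\le N^{\zeta/2+o(1)}$.

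A call handles at most $(N+1)(AW+1)$ entries, each with $N^{o(1)}$ splits. Evaluating (4) requires only the $O(W^2)$ entries within distance $\ell$, and a leaf entry takes polylogarithmic time. Hence each call costs $N^{1+o(1)}$. ∎

Let $F_t(v)$ be the fraction of all $K$ children with $\bar g_{t,k}>v$. Call an entry of an internal strip *good* if $|\hat F_t(v)-F_t(v)|\le\delta/2$ for all $t$ and $v$, and *bad* otherwise.

The vectors $\bar g_t$ depend only on the samples of deeper strips. Given those samples, Hoeffding's inequality shows that an entry is bad with probability at most

$$p_0=2KTe^{-m\delta^2/2},$$

which is smaller than every fixed power of $1/\log N$. Under the same conditioning, these events are independent for different strips of one depth.

The integral of $(F_t-\delta)_+$ is $\mathrm{trim}(\bar g_t)$, and the integral of $F_t$ is the mean of $\bar g_t$. For a good entry, $\mathrm{est}_t$ lies between the two. Since trim is concave,

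$$\mathbb E_{\pi_t}(\alpha_{t-1}+\beta_t)\ \le\ \mathbb E_{\pi_t}\alpha_{t-1}+\mathrm{est}_t\ \le\ \mathbb E_{\pi_t}\alpha_t\ \le\ 1. \tag{7}$$

**Proposition 3** (UPPER BOUND) *With probability $1-o(1)$, $\hat V\le V+\epsilon N$.*

**Proof** We trace the estimate down the tree, starting from the maximizing root entry. If the current entry is bad, mark it and stop. If it is good, (7) and monotonicity in $t$ give a split $z$ with $R_I^T(e)\le\alpha_T(z)$. In each child with $U^T_{I_k}(z_{k-1},z_k)>0$, continue from an entry attaining the maximum in (4). Leaves end the process.

We have $\sum_kV_{I_k}(z_{k-1},z_k)\le V_I(e)$. The penalty in (4) pays for the change of $V_{I_k}$ between a point and the chosen entry. Induction therefore shows that $\hat V$ is at most $V$ plus the total length of the strips with a marked entry.

The first coordinates of the entries chosen in a strip of length $\ell$ and in one of its children differ by at most $(A+1)\ell$. Summed over all tree edges, these differences are at most $LK(A+1)N$. A depth-first traversal uses each edge twice. So the first coordinates $x_1,\dots,x_k$ of any marked entries of one depth, taken in order, satisfy

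$$x_1+\sum_i|x_{i+1}-x_i|\le3LK(A+1)N.$$

Suppose that this depth has $Q$ strips, and put $k=\lceil\epsilon Q/L\rceil$ and $Y=3LK(A+1)W$. Coordinates are multiples of $N/(QW)$. The number of lists of $k$ entries from distinct strips that obey the last bound is thus at most

$$\binom Qk\,2^k\binom{YQ+k}{k}(AW+1)^k\le(\log N)^{O(k)},$$

where we used $Q/k\le L/\epsilon$. Each list is entirely bad with probability at most $p_0^k$. By a union bound over lists and depths, with probability $1-o(1)$ every depth has fewer than $\epsilon Q/L$ marked entries. Their strips then have total length at most $\epsilon N$. ∎

For the lower bound, we first show that the learner keeps up with any fixed straight split.

**Proposition 4** (REGRET) *For a good entry $e$ and each of its straight splits $z$,*

$$\sum_{t=1}^TR^t_I(e)\ \ge\ \sum_{t=1}^T\big(\alpha_{t-1}(z)+\beta_t(z)\big)-\theta-o(1).$$

**Proof** Let $Z_t=\sum_{z'}\exp\big(\lambda\sum_{s\le t}(\alpha_{s-1}(z')+(1-\theta)\beta_s(z'))\big)$, summed over the straight splits. By (5),

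$$\frac{Z_t}{Z_{t-1}}=\frac{\mathbb E_{\pi_t}e^{\lambda(1-\theta)\beta_t}}{\mathbb E_{\pi_t}e^{-\lambda\alpha_{t-1}}}.$$

Two straight splits differ by at most $2\ell/K^3$ in each coordinate. Their children's table values therefore differ by at most $4/K^2$, and their values of $\beta_t$ by at most $8/K^2=\theta/\lambda$.

Write $\lambda\beta_t=b+v$, where $b\ge0$ is the minimum over straight splits and $0\le v\le\theta$. On this range $e^{(1-\theta)v}\le1+v$. So the numerator is at most $e^b(1+\mathbb Ev)\le\exp(\lambda\mathbb E\beta_t)$. By Jensen's inequality, the denominator is at least $\exp(-\lambda\mathbb E\alpha_{t-1})$. With (7), this gives $\ln(Z_t/Z_{t-1})\le\lambda R_I^t(e)$.

Sum over $t$ and bound $Z_T$ from below by the term of $z$. The claim follows from $\sum_t\beta_t(z)\le1$ and $\ln Z_0\le K\ln(AW+1)=o(\lambda)$. ∎

It remains to bound the gain lost by trimming. This loss is large only if different children gain in different rounds. In that case their average is more spread out over time than they are, and an entropy term can pay for the loss.

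**Proposition 5** (LOWER BOUND) *With probability $1-o(1)$, $\hat V\ge V-3\epsilon N$.*

**Proof** *A comparison path.* Fix an optimal chain. Let $f_0(i)$ be the largest column it uses in rows up to $i$, or 0 if there is none. Set $f(0)=0$ and $f(i)=\min\{f_0(i),f(i-1)+A\}$. For a strip $I=(i,i']$, let $p_I=(f(i),f(i'))$.

Whenever $f(i)<f_0(i)$, the function $f$ has just increased by $A$. This happens at most $N/A$ times. In every other row, the chain's cell, if there is one, lies in the columns $(f(i-1),f(i)]$. Hence

$$\sum_{\text{leaves }I}V_I(p_I)\ge V-N/A. \tag{8}$$

For an internal strip $I$, round the values of $f$ at its children's boundaries down to multiples of $\ell/W$. This gives a split $z_I$ of an entry $e_I$. Call $I$ *exceptional* if $z_I$ is not straight or $e_I$ is bad. Let $X$ be the sum of $|I|/N$ over the exceptional strips.

The average slope of $f$ on a strip lies in $[0,A]$ and is the mean of its children's slopes. So the variances of the children's slopes, weighted by $|I|/N$, telescope to at most $A^2$. If $z_I$ is not straight, then $f$ deviates from its chord by at least $\ell/(2K^3)$ at some child boundary. By Cauchy–Schwarz, the variance is then at least $1/(4K^6)$. Bad entries contribute at most $p_0L$ to $\mathbb EX$. Thus, with probability $1-o(1)$,

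$$X\le4A^2K^6+1=o(L). \tag{9}$$

*A potential.* Put $c_I(t)=U_I^t(p_I)$. Let $\tau_I$ be a random variable on $\{1,\dots,T+1\}$ with $\Pr(\tau_I\le t)=c_I(t)$ for $t\le T$. The samples are now fixed, and this randomness serves only the analysis. With $H$ denoting entropy in nats, define

$$\Phi(I)=\mathbb E\tau_I-\theta H(\tau_I).$$

For an internal strip $I$, choose a child index $\kappa$ uniformly and draw $\tau'$ from the law of $\tau_{I_\kappa}$. Its distribution function is $\bar c=\frac1K\sum_kc_{I_k}$. Let

$$J=H(\tau')-\frac1K\sum_kH(\tau_{I_k}),\qquad \Gamma=\mathbb E\tau_I-\mathbb E\tau'=\sum_{t=1}^T\big(\bar c(t)-c_I(t)\big).$$

Here $J\ge0$ is the mutual information of $\kappa$ and $\tau'$.

Put $\nu=2K/W$, so that $\nu T=o(1)$. Rounding changes each child's table value by at most $\nu$, and $c_I(t)\ge R^t_I(e_I)-\nu$. Figure 1 ensures $R_I^t(e_I)\ge\alpha_{t-1}(z_I)$, so $c_I(t)\ge\bar c(t-1)-2\nu$. Consequently $\sum_t(\bar c(t)-c_I(t))_+\le2$. This gives

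$$\Gamma\le2,\qquad \sum_t|\bar c(t)-c_I(t)|\le4-\Gamma.$$

Under the quantile coupling, the last sum equals $\mathbb E|\tau'-\tau_I|$. Gibbs' inequality, against the distribution on the integers proportional to $e^{-|k|}$, yields

$$H(\tau')-H(\tau_I)\le H(\tau'-\tau_I)\le\mathbb E|\tau'-\tau_I|+1\le5-\Gamma.$$

Therefore every internal strip satisfies

$$\Phi(I)-\frac1K\sum_k\Phi(I_k)\le(1-\theta)\Gamma+5\theta-\theta J. \tag{10}$$

The right side is always at most $2+5\theta$.

*Strips that are not exceptional.* Let $S_t$ attain the minimum in $\beta_t(z_I)$, and put $S_{T+1}=\emptyset$. The quantity $\alpha_{t-1}(z_I)+\beta_t(z_I)$ averages the children's values, using round $t-1$ on $S_t$ and round $t$ elsewhere. It is thus at least $\bar c(t)-\Pr(\kappa\in S_t,\ \tau'=t)-\nu$. Proposition 4 gives

$$\Gamma\le P+2\theta,\qquad\text{where } P=\Pr(\kappa\in S_{\tau'}).$$

If $\kappa$ and $\tau'$ were independent, this event would have probability at most $\delta$. The data processing inequality for relative entropy then gives $J\ge P\ln(1/\delta)-\ln2$. Hence $P\le\theta(J+1)$ and $\Gamma\le\theta J+3\theta$. For such a strip, the right side of (10) is at most $8\theta$.

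*Summation.* Weighting (10) by $|I|/N$ and summing shows that $\Phi(\text{root})$ exceeds the average of $\Phi$ over the leaves by at most $8\theta L+2X$.

At a leaf, $c_I(t)\ge V_I(p_I)/\ell-4/W$ for all $t\ge1$, so

$$\Phi(I)\le T+1-T\big(V_I(p_I)/\ell-4/W\big).$$

At the root, $\Phi\ge T+1-T\hat V/N-\ln(T+1)$. With (8), we obtain

$$\frac{\hat V}N\ \ge\ \frac VN-\frac1A-\frac4W-\frac{8\theta L+2X+\ln(T+1)}T.$$

Both $1/A$ and $8\theta L/T$ are at most $\epsilon$. By (9), the remaining terms are $o(1)$. ∎

### 4.2 Finding an Alignment

After rescaling $\epsilon$ and taking medians of repeated runs, Propositions 2, 3 and 5 estimate the best chain weight in any rectangle of span $\ell$ within $\epsilon\ell$, in time $\tilde O(\ell^{1+\zeta})$. A recursion of constant depth turns these estimates into a path.

**Theorem 1** (ADDITIVE ERROR) *For scores in $[-1,1]$, a global alignment with score within $\epsilon N$ of optimal can be found in time $\tilde O(N^{1+\zeta})$.*

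**Proof** It suffices to find a chain. Let $M=\lceil N^\zeta\rceil$, and let $\epsilon'\le1/4$ be a small constant. Solve a rectangle of span $\ell\le M/\epsilon'$ exactly.

In a larger rectangle, place a grid of spacing $h=\lfloor\epsilon'\ell/M\rfloor$ that includes the boundary. There are $O(M^2)$ subrectangles with corners on the grid and span at most $2\ell/M$. Estimate each within $\epsilon'$ times its span. By dynamic programming, choose a corner-to-corner sequence of such subrectangles with the largest total estimate, and recurse on its members.

To bound the loss, cut an optimal path into $M$ parts of span at most $\ell/M+2$ and round the cut points down to the grid. The resulting spans are at most $\ell/M+2+2h\le2\ell/M$, and each part loses weight at most $2h$. The spans in any sequence add up to $\ell$, so its total estimate errs by at most $\epsilon'\ell$. The chosen sequence therefore loses at most $4\epsilon'\ell$.

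The recursion has depth $O(1/\zeta)$, and the spans at each depth add up to at most $N$. The total loss is $O(\epsilon'N/\zeta)$ and the total time is $\tilde O(N^{1+2\zeta})$. Choose $\epsilon'$ small enough and halve $\zeta$. ∎

### 4.3 Improving a Reference Alignment

**Theorem 2** (ERROR RELATIVE TO A REFERENCE) *Let the scores lie in $[-1,1]$. Given any alignment $r$ and any $G$, one can find in time $\tilde O(N^{1+\zeta}+NG)$ an alignment $\hat a$ such that*

$$\forall a:\quad D(\hat a)\ge D(a)-\epsilon\,\Lambda_G(a,r).$$

**Proof** Fix a path for $r$, and let $\epsilon'=\epsilon/54$. We build a sparse acyclic graph. It contains the band of all lattice points within $\ell_1$-distance $G$ of the path, with all steps between them. The band has $O(G)$ points on each antidiagonal, and so $O(NG)$ in total.

For each power of two $\ell<2N$, put $h=\lceil\epsilon'\ell\rceil$. Call every $h$-th vertex of $r$, along with its first and last vertex, an *anchor*. A *grid point* is a lattice point each of whose coordinates is a multiple of $h$ or the length of the corresponding sequence. Let $P_\ell$ consist of the anchors and the grid points within distance $2\ell$ of an anchor.

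For all $p\le q$ in $P_\ell$ at distance at most $2\ell$, apply Theorem 1 with accuracy $\epsilon'$, and add the resulting path as a single arc. There are $O(N/\ell)$ such pairs, so all scales together take time $\tilde O(N^{1+\zeta})$. Let $\hat a$ be a best path in this graph, from corner to corner in the global case and unrestricted in the local case.

Given $a$, we construct a competing path in the graph. Keep the common pairs of $a$ and $r$. Also keep the pieces of $a$ of size less than $G$, which lie in the band. For a piece of size $x\ge G$, use the scale with $x\le\ell<2x$, and note that $h-1\le\epsilon'\ell$. There are three cases.

1. *The piece has the same endpoints $p,q$ in both alignments.* Between them $r$ takes more than $\ell/4$ steps, so it visits an anchor. Let $p'$ and $q'$ be the first and last such anchor. Follow $r$ from $p$ to $p'$, take the arc to $q'$, and follow $r$ to $q$. Each connection has at most $h-1$ steps. By (3), the loss is at most $(16+2+1)\epsilon'\ell$.

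2. *It is the first piece of a local alignment, and $a$ runs from some point $v$ to a vertex $p$ of $r$.* Let $p'$ be the last anchor at or before $p$. Lower each coordinate of $v$ by $h-1$, stopping at 0, and round down to a grid point $v'$. Then $v'\le p'$, $\|v-v'\|_1\le4\epsilon'\ell$, and $\|p'-v'\|_1\le2\ell$. Take the arc from $v'$ to $p'$ and follow $r$ to $p$. The loss is at most $(24+1+2)\epsilon'\ell$. The last piece is treated symmetrically.

3. *The alignments are local and have no common pair.* Then $\ell\ge N$, and $P_\ell$ contains all grid points. Round the start of $a$ down and its end up, and take the arc between them. The loss is at most $(16+2)\epsilon'\ell$.

In each case the loss is at most $27\epsilon'\ell\le\epsilon x$. Summing over the pieces proves the claim. ∎

By rescaling, the theorem applies to scores bounded by any constant. Combining it with Proposition 1 and adjusting $\epsilon$ and $G$, we obtain in the same time an alignment $\hat a$ with

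$$D(\hat a)\ge D(a)-\epsilon\,\Delta(a,r)\quad\text{for every $a$ such that $a$ or $r$ is $(\rho,G)$-regular.} \tag{11}$$

## 5 Training Algorithm

In training, the target $a_i$ serves as the reference. The loss can be written as

$$\Delta(a_i,a)=|a_i|+\sum_{o\in a}\big(1-2\cdot\mathbf 1[o\in a_i]\big).$$

Adding a multiple of it to the score therefore stays within the model of Section 2. The error in (11) then amounts to shrinking every required margin by the same factor, which rescaling undoes.

For separable data, Figure 2 inserts this routine into the working-set method of [8].

> Input: sequence pairs, alignments $a_1,\dots,a_n$, accuracy $\epsilon$.
>
> Start with an empty working set and $w=0$. Repeat the following pass until it adds no constraint:
>
> - for $i$ from 1 to $n$
>   - find $\hat a$ by (11), with reference $a_i$ and score $w^T\Psi(a)+(1-\epsilon)\Delta(a_i,a)$
>   - if $w^T\delta\Psi_i(\hat a)<(1-\epsilon)\Delta(a_i,\hat a)$
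>     - add the constraint $w^T\delta\Psi_i(\hat a)\ge\Delta(a_i,\hat a)$
>     - let $w$ be the shortest vector satisfying the working set
>
> Output: $w/(1-2\epsilon)$.

Figure 2: Hard-margin training for Alignment Prediction.

**Theorem 3** (HARD MARGIN) *Suppose that the $a_i$ are $(\rho,G)$-regular and that the hard-margin version of (1) has a solution $w^*$ with $\|w^*\|\le B$. The algorithm in Figure 2 adds at most $B^2/\epsilon^2$ constraints and runs in time $\tilde O(nd(N^{1+\zeta}+NG))$. Its output satisfies all hard-margin constraints and has norm at most $\|w^*\|/(1-2\epsilon)$.*

**Proof** The vector $w^*$ satisfies every working set, so all iterates have norm at most $\|w^*\|$. In particular, all operation scores are bounded by $B+1$.

Let an update change $w$ to $w'$. Then $(w'-w)^T\delta\Psi_i(\hat a)>\epsilon\Delta(a_i,\hat a)$, while $\|\delta\Psi_i(\hat a)\|\le\Delta(a_i,\hat a)$. Hence $\|w'-w\|>\epsilon$. Since $w$ is the shortest vector of a convex set containing $w'$, we have $\|w'\|^2\ge\|w\|^2+\epsilon^2$. This bounds the number of constraints, and hence the number of passes. Each quadratic program has a constant number of constraints and is solved in time $O(d)$.

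In the last pass, (11) gives for all $i$ and $a$

$$0\ge(1-\epsilon)\Delta(a_i,\hat a)-w^T\delta\Psi_i(\hat a)\ge(1-2\epsilon)\Delta(a_i,a)-w^T\delta\Psi_i(a).$$

Dividing by $1-2\epsilon$ proves feasibility. ∎

The next theorem does not require separability.

**Theorem 4** (SOFT MARGIN) *If the $a_i$ are $(\rho,G)$-regular, a feasible point of (1) with objective value at most $(1+\epsilon)\mathrm{OPT}_B$ can be found in time*

$$\tilde O\big(nd^3(N^{1+\zeta}+NG)+d^4\big),$$

*where the hidden factors include $1+|\log C|$. The same holds for (2) without the regularity assumption, with $G=1$ and with $n$ replaced by the number of native–decoy pairs.*

**Proof** Let $M_i(a)$ be the required margin, which is $\Delta(a_i,a)$ in (1) and $N$ in (2). Eliminating the slacks leaves the convex function

$$F(w)=\tfrac12\|w\|^2+C\sum_i\max_a\big(M_i(a)-w^T\delta\Psi_i(a)\big)_+^2.$$

At any $w$ in the ball $\mathcal B$ of radius $B$, we can find alignments $\hat a_i$ with

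$$\forall a:\quad M_i(\hat a_i)-w^T\delta\Psi_i(\hat a_i)\ \ge\ (1-\epsilon)M_i(a)-w^T\delta\Psi_i(a). \tag{12}$$

For (1), this is (11) with reference $a_i$. For (2), apply Theorem 2 to each decoy with any reference, use $\Lambda_1\le N$, and keep the best result.

Define $F_w$ like $F$, but with the $i$-th maximum replaced by the term of $\hat a_i$. It is convex, differentiable and at most $F$. Let $\hat\xi_i$ be the positive part of the left side of (12). Then $(w,\hat\xi)/(1-\epsilon)$ is feasible and has objective value $F_w(w)/(1-\epsilon)^2$. So it suffices to find a $w$ with $F_w(w)\le(1+\epsilon)\mathrm{OPT}_B$ and then rescale $\epsilon$.

Each problem has a constraint that forces $\|w\|\ge1/4$ or some $\xi_i\ge1/2$. Hence $\mathrm{OPT}_B\ge F_-:=\min(1/32,C/4)$. On $\mathcal B$ we have $F\le F_+:=B^2/2+4CnN^2(1+B)^2$. Let $\omega=\epsilon F_-/F_+$, and let $w^*$ minimize $F$ on $\mathcal B$. By convexity, $F\le(1+\epsilon)\mathrm{OPT}_B$ on the smaller ball $\mathcal B'=(1-\omega)w^*+\omega\mathcal B$.

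Run the ellipsoid method from $\mathcal B$. A central cut takes time $O(d^2)$ and multiplies the volume by at most $e^{-1/(2d+2)}$ [6]. If the center $w$ is outside $\mathcal B$, use a cut that retains $\mathcal B$. Otherwise, cut with $\nabla F_w(w)$. If this gradient vanishes, then $F_w(w)\le F_w(w^*)\le\mathrm{OPT}_B$ and we are done.

After $O(d^2\log(1/\omega))$ steps, the ellipsoid has smaller volume than $\mathcal B'$. So a gradient cut at some center $w$ has removed a point $v\in\mathcal B'$. For this center,

$$F_w(w)\le F_w(v)\le F(v)\le(1+\epsilon)\mathrm{OPT}_B.$$

We use the queried center with the smallest $F_w(w)$. ∎

## 6 Prediction

At prediction time there is no reference alignment. A margin lets us start from an arbitrary one, because each improvement contracts the distance to the target.

**Theorem 5** (PREDICTION) *Let the operation scores lie in $[-B,B]$. Given $G$ and the constants, each of the following takes time $\tilde O(N^{1+\zeta}+NG)$. Neither $a^*$ nor $\xi$ needs to be known.*

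*(a) If some alignment $a^*$ satisfies $D(a^*)-D(a)\ge\gamma\Lambda_G(a^*,a)$ for all $a$, an exactly optimal alignment can be found.*

*(b) If a $(\rho,G)$-regular alignment $a^*$ satisfies $D(a^*)-D(a)\ge\Delta(a^*,a)-\xi$ for all $a$, an alignment $\hat a$ with $\Delta(a^*,\hat a)\le(1+\epsilon)\xi$ can be found. In particular, $\hat a=a^*$ if $\xi=0$.*

**Proof** Start from any alignment $r_0$, and compute $r_{k+1}$ with $r_k$ as the reference.

For (a), use Theorem 2 with accuracy $\gamma/2$. Then

$$\gamma\Lambda_G(a^*,r_{k+1})\le D(a^*)-D(r_{k+1})\le\tfrac\gamma2\Lambda_G(a^*,r_k).$$

So the integer $\Lambda_G(a^*,r_k)$ is zero for $k>\log_2N$. The next iterate has score at least $D(a^*)$, which is optimal.

For (b), use (11) with accuracy $\epsilon/3$. This gives $\Delta(a^*,r_{k+1})\le\xi+\frac\epsilon3\Delta(a^*,r_k)$. After $O(\log N)$ iterations, the distance is at most $(1+2\epsilon/3)\xi+\epsilon/6$. If $\xi\ge1/2$, this is at most $(1+\epsilon)\xi$. Otherwise it is less than 1, and the distance is zero. ∎

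Part (a) permits ties between alignments that differ only in short pieces, such as the possible positions of a gap in a short repeat. In part (b), the same hypothesis bounds the loss of the exact dynamic program by $\xi$. The usual slack bound on the prediction loss thus carries over up to the factor $1+\epsilon$.

For Homology Prediction, suppose that an example satisfies its constraints in (2) with $\|w\|\le B$ and $\xi<(1-\epsilon)N$. Theorem 2 underestimates each score by at most $\epsilon N$ and never overestimates it, so it ranks the homolog first.

For general scores, the term $NG$ cannot be removed.

**Proposition 6** *Suppose that scores are accessible only by evaluation. For $\rho=1/8$, $B=3$, $\xi=0$ and $G=12g$, with $4g$ dividing $N$, the global recovery problem in Theorem 5(b) requires $\Omega(NG)$ evaluations for success probability $2/3$.*

**Proof** Take two sequences of length $N/2$, and cover the main diagonal with $g\times g$ blocks. Give score 3 to the diagonal pairs of the odd blocks, and to one cell chosen uniformly from the even blocks. All other pairs score $-3$, and gaps score 0.

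Let $a^*$ consist of the positive pairs and the necessary gaps. It is $(1/8,12g)$-regular. Each pair on which an alignment differs from $a^*$ costs 3 and accounts for at most three differing operations. Hence the margin condition holds with $\xi=0$. Recovering $a^*$ means finding the hidden cell among $Ng/4$ equally likely candidates. ∎

## 7 Conclusions

For bounded scores and regular target alignments, maximum-margin training to a fixed relative accuracy scales as $N^{1+\zeta}+NG$ in the sequence length. Exact prediction under a margin scales the same way. Both results rest on an alignment algorithm whose error is proportional to the distance from a reference.

The results do not cover affine gap penalties or Alignment Prediction with the 0/1-loss. The constants in Section 4.1 also put the method far from practical use. Sections 4.3 to 6 use Theorem 1 only as a subroutine, so a faster additive approximation would speed up both training and prediction.
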